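# Self-Play Q-Learners Collude with Their Past Selves, but Not with Their Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-play Q-learners with an optimistic initial table can move from mutual defection to the cooperative Pavlov policy in the iterated prisoner's dilemma (Bertrand et al., 2025). In that result the opponent reads the learner's current table. We ask how out of date the opponent's copy may be. With step size $\alpha$, a randomly refreshed snapshot leads to Pavlov whenever its mean age is $o(1/\alpha)$, and this order is sharp. A moving average with the same age profile blocks collusion as soon as its mean age exceeds a constant independent of $\alpha$, even while it stays within $O(\alpha)$ of the learner's table. For initial tables that are pessimistic about cooperating after a mismatch, we identify this constant exactly and show that exploration raises the critical age to $\Theta(\log^2(1/\alpha))$.

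## 1. Introduction

Pricing algorithms can learn to keep prices high without being told to do so (Calvano et al., 2020). Bertrand, Duque, Calvano and Gidel (2025) gave a rigorous account of how this can happen. In their model a Q-learner plays the prisoner's dilemma against a copy of itself. The estimated value of defection decays until cooperation looks better. Since the players share one table, they try cooperation in the same round, and it pays.

Many implementations of self-play use an older version of the learner as the opponent (Bansal et al., 2018). Reinforcement learning has two standard ways to maintain a lagged copy: overwrite it occasionally (Mnih et al., 2015), or move it slightly toward the learner in every round (Lillicrap et al., 2016). This suggests a question:

> *How out of date can the copy be before self-play stops colluding?*

One might expect only the age of the copy to matter. Continuous-time approximations suggest the same, since either kind of copy becomes indistinguishable from the learner when its age is $o(1/\alpha)$. We show that the outcome is decided by fluctuations of size $\alpha$, which these approximations discard.

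**Contributions.** We compare a *snapshot*, refreshed with probability $\tau$ per round, with an *average*, updated with weight $\tau$. Both have mean age $1/\tau-1$.

- First, we compute the probability of collusion with a snapshot. The transition occurs at $\tau\asymp\alpha$ (Theorem 3.2).
- Then, we show that an average has a critical weight bounded away from zero as $\alpha\to0$. Below it, the opponent does not cooperate even once. For a class of tables that we call guarded, we find the limit of this weight (Theorem 3.3).
- Finally, we allow a small fixed exploration rate. Snapshots still collude when $\tau\gg\alpha$. For guarded tables, the transition for averages moves to $\tau\asymp1/\log^2(1/\alpha)$ (Theorem 3.7).

Section 2 describes the model and Section 3 contains the results. Section 4 discusses earlier work, and Section 5 gives an example. The remaining proofs are in the appendices.

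## 2. Setting and Background

### 2.1 Iterated Prisoner's Dilemma

Each player cooperates ($C$) or defects ($D$). A player's state is the previous pair of actions, with its own action first. The outcomes $DC,CC,DD,CD$ pay $T>R>P>S$, and the discount factor is $\gamma\in(0,1)$. Subtracting $P$ from all rewards and $P/(1-\gamma)$ from all Q-values does not affect play, so **we set $P=0$**.

Four policies appear below. *Always defect* never cooperates, *lose-shift* cooperates only at $DD$, and *grim trigger* cooperates only at $CC$. *Pavlov* cooperates at $CC$ and $DD$ (Nowak and Sigmund, 1993).

### 2.2 Self-Play Q-Learning against a Lagged Copy

The learner holds a table $Q^t$, with $V^t(s)=\max_aQ^t(s,a)$. The copy holds a table $\bar Q^t$, with $\bar Q^0=Q^0$. Each player selects the greedy action of its table at its own state, with ties going to $D$. It then switches that action with probability $\epsilon$, independently. A round is *noisy* if someone switches, and *quiet* otherwise.

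If the learner is at $s_t$ and the actions are $s_{t+1}=(a^1_t,a^2_t)$, the updates are

$$Q^{t+1}(s_t,a_t^1)=(1-\alpha)Q^t(s_t,a_t^1)+\alpha\big[r(s_{t+1})+\gamma V^t(s_{t+1})\big],$$

$$\bar Q^{t+1}=(1-\xi_t)\bar Q^t+\xi_tQ^{t+1}.$$

The bracket is the *target*. For the **snapshot**, the $\xi_t$ are independent Bernoulli$(\tau)$ variables. For the **average**, $\xi_t=\tau$. Along a given sequence of learner tables, the average is the expectation of the snapshot. At $\tau=1$ both give the algorithm of Bertrand et al. (2025).

The tables stay bounded, so an update moves an entry by at most $B\alpha$ for a constant $B\ge1$. The letters $c$ and $A$ denote positive constants that may change between lines and never depend on $\alpha$ or $\tau$.

### 2.3 Gaps and Their Averages

The *gap* of row $s$ is $Q(s,C)-Q(s,D)$. The copy's gap can turn positive only in a round when the learner's gap is positive. Once the two tables prefer the same action in a row, they agree there until the learner's preference changes.

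Let $x_t$ and $\bar x_t$ be the two gaps at $DD$. Put $x_t=x_0$ for $t<0$, and $\theta=1-\tau$. For the average,

$$\bar x_t=\tau\sum_{j\ge0}\theta^jx_{t-j}=x_t-\sum_{j\ge1}\theta^j(x_{t-j+1}-x_{t-j}).\tag{1}$$

Summation by parts gives

$$\sum_{j<n}x_{t-j}\le K-\kappa n\ \text{ for all }n\ge1\quad\Longrightarrow\quad\bar x_t\le\tau K-\kappa.\tag{2}$$

The sums $F^\theta_t=\sum_{j\ge0}\theta^jx_{t-j}$ also satisfy

$$F^{\theta'}_t=F^\theta_t+(\theta'-\theta)\sum_{j\ge1}(\theta')^{j-1}F^\theta_{t-j}.\tag{3}$$

So if one average of a sequence is never positive, no slower average is.

## 3. Q-Learning Dynamic against a Lagged Copy

The following assumption is in force throughout.

**Assumption 3.1 (Initialization).** The initial state is $DD$, and:

1. $Q^0(s,C)<Q^0(s,D)$ and $0\le Q^0(s,D)<\frac R{1-\gamma}$ for every $s$.
2. $0<Q^0(DD,C)<\frac R{1-\gamma^2}$ and $Q^0(CC,C)>\frac{\gamma R}{1-\gamma^2}$.
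3. $S+\gamma Q^0(CD,D)<\gamma Q^0(DD,C)$.

We call $Q^0$ **guarded** if also $Q^0(CD,C)<0$ and $Q^0(DC,C)<0$.

Conditions 1 and 2 describe an optimistic always-defect table, and they imply the assumption of Bertrand et al. Condition 3 says that being exploited does not look better than mutual defection when the learner first tries $C$. It concerns a state that greedy self-play without a lag never visits. Note that $Q^t(s,D)\ge0$ at all times.

### 3.1 Fully Greedy Policy ($\epsilon=0$)

The thresholds are expressed through the linear system

$$v'=S+\gamma w-v,\qquad w'=\gamma v-w,\qquad v(0)=Q^0(DD,C),\quad w(0)=Q^0(CD,D).\tag{4}$$

Let $G=\gamma(v-w)-S$. Since $G'=-S-(1+\gamma)G$, this function moves monotonically from $G(0)>0$ to $-S/(1+\gamma)>0$. Let $2g$ be the smaller of these two values. As $v'=-(1-\gamma)v-G$, the function $v$ reaches zero at a finite time $\sigma^\star$. Define

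$$\beta(\sigma)=1+\frac{G(\sigma)}{(1-\gamma)v(\sigma)},\qquad\beta_0=\min_{0\le\sigma<\sigma^\star}\beta(\sigma)>1 .$$

A run **colludes** if, from some round on, both tables prefer $C$ at $DD$. Every mutual defection is then followed by mutual cooperation. By Lemma 3.6, the only alternative is that the copy never cooperates and play ends in permanent mutual defection.

**Theorem 3.2 (Snapshot).** *Let $\epsilon=0$. There are integers $n_\alpha$ with $\alpha n_\alpha\to\sigma^\star$ as $\alpha\to0$ such that, for small $\alpha$ and all $\tau\in(0,1]$,*

$$\mathbb P(\text{the run colludes})=1-(1-\tau)^{n_\alpha}.$$

*If $\tau/\alpha\to\infty$, then with probability tending to one both tables reach Pavlov in $O(1/\alpha)$ rounds and keep it forever.*

For the average, define

$$H(\tau,\beta,u)=u-\frac\theta\tau+\big(1+(1+\beta)\theta\big)\sum_{n\ge1}\theta^{\lceil u+n\beta\rceil+2n-2},$$

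$$\tau^\star=\inf\{\tau\in(0,1):H(\tau,\beta,u)>0\text{ for some }\beta\ge\beta_0,\ u\in(0,1]\}.$$

Since $H(\frac12,\beta,1)>0$, we have $\tau^\star\le\frac12$.

**Theorem 3.3 (Average).** *Let $\epsilon=0$. For small $\alpha$ there is a number $\tau_c(\alpha)$ such that the run colludes if and only if $\tau>\tau_c(\alpha)$. With $\delta_0=\beta_0-1$,*

$$\frac{\min(\delta_0,1/8)}{3+1/(2\delta_0)}\le\liminf_{\alpha\to0}\tau_c(\alpha)\le\limsup_{\alpha\to0}\tau_c(\alpha)\le\frac12 .$$

*If $Q^0$ is guarded, then $\tau_c(\alpha)\to\tau^\star$.*

The bound $\frac12$ cannot be improved in general. The series term in $H$ vanishes as $\beta\to\infty$, so $\tau^\star\to\frac12$ as $\beta_0\to\infty$.

To see why the two copies differ, consider the quiet rounds while the copy still defects. They are of three kinds.

- A **climb** is a round at $DD$ with $x_t\le0$. The learner defects, and $x$ rises by $\alpha a_t$, where $a_t=(1-\gamma)Q^t(DD,D)$.
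- A **trial** is a round at $DD$ with $x_t>0$. The learner cooperates, and $x$ falls by $\alpha b_t$. Here $b_t=(1-\gamma)Q^t(DD,C)+G_t$ and $G_t=\gamma(V^t(DD)-V^t(CD))-S$.
- A **pause** is a round at another state. It leaves $x$ unchanged.

The gap therefore traces a sawtooth whose tips are positive and whose mean is negative. A snapshot only has to catch one tip, whereas a slow average sees the mean.

The next two lemmas make this precise and are proved in Appendix A. The first also allows noise, for later use.

**Lemma 3.4.** *Suppose that $\epsilon=0$ or that $Q^0$ is guarded. Suppose that $\bar x\le0$ before round $t$, and that $\nu$ of those rounds are noisy. Let $\sigma_t$ be $\alpha$ times the number of trials before $t$. The following hold uniformly as $\alpha(\nu+1)\to0$.*

1. *$G_t\ge g$. If $Q^0$ is guarded, both tables prefer $D$ at $CC$, $CD$ and $DC$.*
2. *From the first round with $x>0$, both entries of row $DD$ equal $v(\sigma_t)+o(1)$, and $V^t(CD)=w(\sigma_t)+o(1)$.*
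3. *If $\epsilon=0$, each trial makes $x$ negative. It is followed by one or two pauses (one if $Q^0$ is guarded) and then a climb. Against a permanent defector the number $n_\alpha$ of trials is finite, and $\alpha n_\alpha\to\sigma^\star$.*

For $\beta=1+\delta>1$, a **$\beta$-sawtooth** is a real sequence made of three kinds of steps:

- climbs, with $X_t\le0$ and $X_{t+1}=X_t+1$;
- trials, with *height* $X_t\in[0,1]$ and $X_{t+1}=X_t-\beta$;
- pauses, with $X_{t+1}=X_t$.

Each trial is followed by one or two pauses and then a climb, and there are no other pauses.

**Lemma 3.5.** *On every interval $I$, a $\beta$-sawtooth satisfies $\sum_{t\in I}X_t\le K-\kappa|I|$, where $\kappa=\min(\delta,1/8)$ and $K=3+1/(2\delta)$.*

Call the learner's trajectory against a permanent defector the *reference trajectory*.

**Lemma 3.6.** *Let $\epsilon=0$ and let $\alpha$ be small. The learner's table follows the reference trajectory until the first round with $\bar x_t>0$. If there is such a round, it is a trial of the reference trajectory and the run colludes. Otherwise the copy never cooperates, and the learner cooperates finitely often.*

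*Proof.* Until that round the learner visits only $DD$ and $CD$. The copy therefore reads only row $DD$ and the untouched row $DC$, so it defects. If the round never comes, Lemma 3.4 gives the last claim. If it comes, then $x_t>0$, so it is a trial and both players cooperate.

Let $q$ be the value of $Q(DD,D)$ in that round, so that $q<Q^0(DD,C)<R/(1-\gamma^2)$. We claim that

$$Q(DD,C)>q\quad\text{and}\quad Q(CC,D)>\gamma q$$

from then on. Both inequalities hold at the start. While they hold, both players cooperate at $DD$. Hence $Q(DD,D)$ stays at $q$, and the target of $Q(DD,C)$ exceeds $R+\gamma^2q>q$. As long as the copy defects at $CC$, the target of $Q(CC,D)$ is $\gamma V(DD)>\gamma q$.

Suppose the copy's gap at $CC$ turns positive. The learner's gap there is then positive too, and it stays so until the next visit to $CC$. The learner has never received $T$, so $Q(CC,C)<R/(1-\gamma)$. Mutual cooperation therefore increases this entry and continues forever. The claim holds in this case too. ∎

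*Proof of Theorem 3.2.* By Lemma 3.6, the run colludes exactly when the snapshot is refreshed just before one of the $n_\alpha$ trials of the reference trajectory. This gives the formula. The statement about Pavlov is proved in Appendix B. ∎

*Proof of Theorem 3.3.* By Lemma 3.6, the run colludes exactly when the average (1) of the reference trajectory is positive at some trial. This condition is open in $\tau$ and holds at $\tau=1$. By (3), it is preserved when $\tau$ increases. So $\tau_c(\alpha)$ exists.

• **Step 1: Rescaling.** Fix $\tau<\frac12$. Suppose that, along a sequence $\alpha\to0$, some trial $t$ has $\bar x_t>0$. Put $X_{-j}=x_{t-j}/(\alpha a_t)$. A climb multiplies $a_t$ by $1-\alpha(1-\gamma)$, and other rounds leave it unchanged. Hence

$$-j(1-\alpha)^{-j}\le X_{-j}\le(1-\alpha)^{-j-1}.$$

Also $t\to\infty$, because $x_0<0$ is fixed. Pass to a subsequence along which every $X_{-j}$ converges, the kind of every round $t-j$ is eventually constant, and $\sigma_t\to\sigma\in[0,\sigma^\star]$. Keep the notation $X$ for the limit, and let $u=X_0\in[0,1]$. By dominated convergence,

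$$\tau\sum_{j\ge0}\theta^jX_{-j}\ge0.\tag{5}$$

Suppose $\sigma=\sigma^\star$. Then $a_t\to0$, and a trial at $t-j$ would cause an unbounded jump in $X$. So $X_{-j}=u-j$ for all $j$, and the left side of (5) is $u-\theta/\tau<0$. Therefore $\sigma<\sigma^\star$. By Lemma 3.4, $X$ is a $\beta$-sawtooth with $\beta=\beta(\sigma)\ge\beta_0$.

• **Step 2: Slow averages never cooperate.** Lemma 3.5, (2) and (5) give $\tau\ge\kappa/K$. This ratio increases with $\beta$, which proves the general lower bound.

Now let $Q^0$ be guarded. Let $k_n$ be the number of climbs since the $n$-th previous trial. That trial lies $k_n+2n$ rounds back and is followed by one pause. By (1), the left side of (5) equals

$$u-\frac\theta\tau+\big(1+(1+\beta)\theta\big)\sum_n\theta^{k_n+2n-1}.\tag{6}$$

The height of that trial is $u+n\beta-k_n\le1$. So $k_n\ge\lceil u+n\beta\rceil-1$, and (6) is at most $H(\tau,\beta,u)$. For $u\in(0,1]$, equality holds for the sawtooth with single pauses, infinitely many previous trials, and all heights in $(0,1]$.

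Suppose $\tau<\tau'<\tau^\star$. The $\tau'$-average of this last sawtooth is nonpositive at every trial, by the definition of $\tau^\star$. It is therefore nonpositive everywhere, and negative just after trials. By (3), $H(\tau,\beta,u)<0$ for $u\in(0,1]$. The identity $H(\tau,\beta,1)=\tau+\theta H(\tau,\beta,0)$ extends this to $u=0$. This contradicts (5), so $\liminf\tau_c\ge\tau^\star$.

• **Step 3: Fast averages cooperate.** Take an irrational $\beta>\beta_0$ and an open interval $U\subset(0,1)$. By continuity, $\beta=\beta(\sigma)$ for some $\sigma<\sigma^\star$. Consider a fixed number of consecutive trials following trial number $\lfloor\sigma/\alpha\rfloor$. Their heights $x_t/(\alpha a_t)$ satisfy

$$u_{i+1}\equiv u_i-\beta+o(1)\pmod 1.$$

A sufficiently long orbit of an irrational rotation meets any given arc, whatever its starting point. So for every $m$ and all small $\alpha$, one of these trials beyond the first $m$ has height $u\in U$.

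At that trial, (1) gives $\bar x_t/(\alpha a_t)\ge u-\theta/\tau-o(1)$. If $\tau>\frac12$, taking $U$ close to $1$ makes this positive.

In the guarded case, take any $\tau$ in the set defining $\tau^\star$, with witness $(\beta,u)$. The value of $H$ remains positive when its series is truncated after $m$ terms, for some $m$. Decrease $u$ slightly, so that no $u+n\beta$ with $n\le m$ is an integer. The truncation then exceeds a positive constant on a neighborhood of $(\beta,u)$. Choose the irrational $\beta$ and the interval $U$ within this neighborhood. At the trial found above, (1) bounds $\bar x_t/(\alpha a_t)$ from below by the truncation minus $o(1)$, because the omitted terms are nonnegative. Hence $\limsup\tau_c\le\tau^\star$. ∎

**Periodic snapshots.** Randomness is not what makes snapshots collude. For guarded $Q^0$, refreshing every $k$ rounds gives collusion for every fixed $k$ and small $\alpha$. Indeed, if $t_i$ are the times of the trials in Step 3, then $t_i-u_i$ advances by $\beta+2+o(1)$ at each trial. It therefore enters $(-\frac34,-\frac14)$ modulo $k$, which forces $t_i\equiv0\pmod k$. The proof of Lemma 3.6 then applies unchanged.

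### 3.2 $\epsilon$-Greedy Q-Learning with Exploration ($\epsilon>0$)

**Theorem 3.7.** *There is $\epsilon_0>0$, depending on the rewards, $\gamma$ and $Q^0$, such that for each fixed $\epsilon\in(0,\epsilon_0]$ there are $c,A>0$ with the following properties.*

1. *Let $\alpha\to0$. Suppose the copy is a snapshot with $\tau/\alpha\to\infty$, or an average with $\tau\ge A/\log^2(1/\alpha)$. Then, with probability tending to one, both tables reach Pavlov in $O(1/\alpha)$ rounds.*
2. *Suppose the copy is an average, $Q^0$ is guarded and $\alpha$ is small. For all $\tau\in(0,1]$ and $n\ge1$, with probability at least*
$$1-An\big(e^{-c/\sqrt\tau}+e^{-c/\alpha}\big),$$
*the copy prefers $D$ at $DD$, $CD$ and $DC$ throughout the first $n$ rounds.*

In case 2 the copy's greedy policy is always defect or grim trigger, so it never initiates cooperation. If $\tau=o(1/\log^2(1/\alpha))$, this lasts for longer than any power of $1/\alpha$.

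*Proof sketch.* A burst of $j$ explorations can lift the gap to order $\alpha j$ for order $j$ rounds. This raises the average by order $\alpha\tau j^2$, while its usual value is negative and of order $\alpha$. The shortest effective burst thus has $j\asymp\tau^{-1/2}$ and probability $e^{-\Theta(1/\sqrt\tau)}$. Optimism provides order $1/\alpha$ opportunities for such a burst. Appendices B and C give the full proofs.

## 4. Related Work

**Coupled Q-learners.** The closest work is Bertrand et al. (2025), which treats $\tau=1$. Appendix B follows their route from always defect through lose-shift to Pavlov. Persistent near-ties between Q-values were studied without memory by Wunder et al. (2010) and by Banchio and Mantegazza (2022). The latter identified synchronized switching as a source of collusion. Bharadwaj et al. (2026) build symmetric play into the learning rule itself.

Dolgopolov (2024), Xu and Zhao (2026) and Liu et al. (2026) study stationary distributions of independent learners as exploration vanishes. Our question concerns the route taken from a given table.

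**Lagged opponents.** Usui and Ueda (2021) let the players take turns learning against a frozen opponent. Martucci et al. (2026) bound basins of attraction under soft updates of the learners' policies. Conjeaud et al. (2026) study asynchronous price updates. We know of no earlier threshold for the age of the copy in self-play collusion, nor of a separation between snapshots and averages in this setting.

**Techniques.** Square-root exponents for the area under a reflected random walk are known in queueing theory (Borovkov et al., 2003; Duffy and Meyn, 2010). The truncation used in Appendix C is the standard one for such tails. The series in $H$ is of Hecke–Mahler type, as in the study of contracted rotations (Laurent and Nogueira, 2018).

## 5. Worked Example

After normalization, the tabular experiments of Bertrand et al. use $T=1.8$, $R=1.6$, $S=-0.2$ and $\gamma=0.6$. They suggest initializing at the values learned against a uniformly random opponent. These are $Q^0(s,D)=2.25$ and $Q^0(s,C)=2.05$, which satisfy Assumption 3.1.

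Solving (4) gives

$$2v(\sigma)=4.8e^{-0.4\sigma}-0.075e^{-1.6\sigma}-0.625,\qquad\sigma^\star\approx5.1.$$

Here $G$ increases from $0.08$ while $v$ decreases, so $\delta_0=0.08/0.82=4/41$. The lower bound of Theorem 3.3 then exceeds $0.012$.

Take $\epsilon=0$, $\tau=0.01$ and $\alpha\to0$. Both copies are 99 rounds old on average. The snapshot reaches Pavlov with probability tending to one, and the average never cooperates. These numbers come from the formulas; we ran no simulations.

## 6. Conclusion and Limitation

Self-play collusion tolerates a very old opponent, provided that the opponent is a table the learner actually held. Averaging the same tables erases the brief preferences for cooperation from which collusion starts. Two implementations with the same learner and the same mean lag can thus have opposite outcomes.

Our results cover two actions, one-step memory and sufficiently small $\alpha$. The exact threshold and part 2 of Theorem 3.7 require a guarded table, and with exploration we determine only the order of the threshold. We show that averaging blocks the route to Pavlov, not that it dissolves collusion already in place.

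## Appendix A. Proofs of Lemmas 3.4 and 3.5

*Proof of Lemma 3.4.* We argue up to the first time that $G_t<g$, and show that this time does not come.

**Rows other than $DD$.** Let $Q^0$ be guarded. As long as the preferences in part 1 hold, $Q(CD,C)$ and $Q(DC,C)$ are updated only in noisy rounds, and row $CC$ is visited only after noisy rounds. These entries move by $o(1)$, so the preferences persist. In particular, $V(CD)=Q(CD,D)$.

Now let $\epsilon=0$, with $Q^0$ not necessarily guarded. A defection at $CD$ may make the gap of that row positive, but by at most $\alpha d$, where $d=Q(CD,D)-\gamma V(DD)$ just before the update. At the next visit the learner cooperates, which lowers this gap by

$$\alpha\big((1-\gamma)V(CD)-S\big)\ge\alpha\big(d+g-O(\alpha)\big).$$

The gap is then negative again. So $V(CD)=Q(CD,D)+O(\alpha)$, and a stay at $CD$ lasts at most two rounds.

**Row $DD$.** Climbs do not lower $x$, and trials lower it. So from the first round with $x>0$ we have $|x|\le B\alpha(\nu+1)=o(1)$. Before that round, $Q(DD,C)$ and row $CD$ move by $o(1)$, and hence $G_t\ge G(0)-o(1)$.

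Apart from $O(\nu+1)$ updates, the entries $Q(DD,C)$ and $Q(CD,D)$ are updated alternately, once per trial. Their targets are $S+\gamma Q(CD,D)+o(1)$ and $\gamma Q(DD,C)+o(1)$. This is an Euler scheme for (4) with step $\alpha$. Its duration $\sigma_t$ is bounded, since each trial lowers $Q(DD,C)$ by at least $\alpha g$. Gronwall's inequality gives part 2. Therefore $G_t\ge2g-o(1)$, which proves part 1.

**Part 3.** A trial that follows a climb has $x_t\le\alpha a_{t-1}$ and $b_t\ge a_t+g>a_{t-1}$, so it makes $x$ negative. By induction this covers every trial.

The number of trials is finite because $\sigma_t$ is bounded. We have $Q(DD,C)>0$ at every trial. After the last one, $Q(DD,D)\to0$ while $x\le0$, so $Q(DD,C)\le0$. Since $v$ crosses zero with negative slope at $\sigma^\star$, part 2 gives $\alpha n_\alpha\to\sigma^\star$. ∎

*Proof of Lemma 3.5.* Extend the sequence forward if necessary. A *cycle* consists of a trial, its pauses and the climbs that follow. If a cycle of height $u$ has only one climb, the next height is $u-\delta$. If it has more, then $u\le\delta$.

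Cut the sequence after each cycle with several climbs, and call the resulting strings of cycles *groups*. The heights in a group form an arithmetic progression from at most $1$ down to at most $\delta$. There are $n\le1+1/\delta$ of them, and their mean is at most $\beta/2$.

The trial, first pause and first climb of a cycle sum to $3u-2\beta$. A second pause has value at most $-\delta\le-\kappa$. The extra climbs at the end of a group have values at most $-1$, except for the last, whose value is at most $0$. Over a group, therefore,

$$\sum(X_t+\kappa)\le n(-\beta/2+3\kappa)+\kappa\le0.$$

The same calculation applies from any trial to the end of its group. Apart from trials, only the last round of a group can have $X_t+\kappa>0$. So any final segment of a group has sum at most $\kappa$, and so does any stretch of climbs before the first trial.

An arbitrary segment of a group has sum at most

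$$\sum_{i\ge0}(1-i\delta)^++n\kappa+\kappa\le2+\frac1{2\delta}+2\kappa.$$

Cutting $I$ at the starts of groups gives $\sum_I(X_t+\kappa)\le2+\frac1{2\delta}+3\kappa\le K$. ∎

## Appendix B. From Always Defect to Pavlov

This appendix proves part 1 of Theorem 3.7 and the last claim of Theorem 3.2. The copy is as in Theorem 3.7(1), and $\epsilon=0$ is allowed for snapshots. We write "w.h.p." for "with probability tending to one as $\alpha\to0$".

We measure bursts of noise by a reflected random walk. Fix a large integer $M$, start $Z$ at $0$, and set

$$Z_{t+1}=\begin{cases}Z_t+M&\text{if round $t$ is noisy,}\\(Z_t-1)^+&\text{otherwise.}\end{cases}$$

If $k$ of the $\ell$ rounds before $t$ are noisy, then

$$Z_t\ge Mk-\ell.\tag{7}$$

For $\epsilon\le\epsilon_0(M)$ the walk has bounded jumps and negative drift. Hence $Z_t$, and the time from $t$ to its next zero, have exponential tails uniformly in $t$ and $\epsilon$. Its time averages converge to a constant that is bounded uniformly in $\epsilon$.

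**Lemma B.1.** *Fix $c_1,\eta>0$ and $s\in\{DD,CC\}$. In this lemma, $x$ and $\bar x$ denote the gaps of row $s$. Consider a window of $\eta/\alpha$ rounds that starts at a stopping time with $|x|\le B\alpha$. Suppose that, whatever is played in the window:*

- *quiet play leads from any other state to $s$ within two rounds;*
- *a round at $s$ in which both players take the same action raises $x$ by at least $c_1\alpha$.*

*If $\epsilon\le\epsilon_0(c_1,B)$, then w.h.p. $x\ge c_1\eta/8$ and $\bar x>0$ at the end of the window.*

*Proof.* Start $Z$ at the beginning of the window. Call a round with $x>0$ and $\bar x>0$ an *attempt*. We first show that, from any stopping time in the first half of the window with $|x|\le B\alpha$, the wait for an attempt is $o(1/\alpha)$ in probability.

The wait consists of a stretch with $x\le0<\bar x$ followed by a stretch with $\bar x\le0$. Either may be empty.

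Suppose that the second stretch starts with $x\ge-o(1)$ and lasts at least $\eta'/\alpha$ rounds, for a fixed $\eta'>0$. Split these rounds into triples. A quiet triple that keeps $x\le0$ raises $\min(x,0)$ by at least $c_1\alpha$. Any other triple lowers it by at most $3B\alpha$. The total rise is at most $o(1)$, and w.h.p. the fraction of triples containing noise is at most $6\epsilon+o(1)$. For small $\epsilon_0$, it follows that

$$\text{a positive fraction of these rounds have }x>0.\tag{8}$$

*Snapshot.* The first stretch ends by the next refresh, which takes $o(1/\alpha)$ rounds in probability. Each round counted in (8) is an attempt with probability $\tau\gg\alpha$. This bounds the wait.

*Average.* Call a round *good* if $x,\bar x\ge-A_1\alpha$, where $A_1\ge1$ is chosen below. From a good round, the outcomes of the next $j$ rounds all equal $s$ with probability at least $\epsilon^{2j}$. On that event, $x/\alpha\ge-A_1+c_1(i-1)$ after $i$ rounds. For even $j$, both gaps are therefore at least

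$$\alpha\Big(-A_1+c_1\tfrac j2\big(1-\theta^{j/2}\big)\Big)$$

after $j$ rounds. Since $1-\theta^{j/2}\ge\frac12\min(1,\tau j/2)$, this is positive for some $j=O(\tau^{-1/2})$. If the constant $A$ in Theorem 3.7 is large enough, then $\epsilon^{2j}\ge\sqrt\alpha$. Testing good rounds spaced $j$ apart shows that w.h.p. fewer than $\alpha^{-3/4}$ good rounds precede the next attempt.

In the first stretch, a round that is not good has $x<-\alpha$. Any $\alpha^{-1/8}$ consecutive such rounds make $\bar x$ negative. So this stretch lasts $O(\alpha^{-7/8})$ rounds w.h.p.

Suppose the second stretch lasts $\eta'/\alpha$ rounds. By (8), applied with $\eta'/4$, we have $x>0$ somewhere in its first quarter. At a later time $t$, let $\ell$ rounds have passed since the last round with $x>0$, with $k$ of them noisy. By (7), for large $M$,

$$x_t/\alpha\ge-B+c_1\lfloor\ell/3\rfloor-(B+c_1)k\ge-A(1+Z_t).$$

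By (1) and the law of large numbers for $Z$, the negative parts of $x/\alpha$ and $\bar x/\alpha$ have bounded mean over the second half of the stretch, w.h.p. The bound does not depend on $\eta'$ or $A_1$. For large $A_1$, half of those rounds are then good, which is far more than $\alpha^{-3/4}$. This bounds the wait.

*Conclusion.* After an attempt, both players prefer $C$ at $s$ for as long as $x>0$. Over $\ell$ such rounds, $k_\ell$ of them noisy, $x$ gains at least

$$\alpha\big(c_1\lfloor\ell/3\rfloor-(B+c_1)k_\ell\big).\tag{9}$$

For small $\epsilon_0$, with probability at least $\frac12$ this quantity is nonnegative for every $\ell$, and then $x$ stays positive. W.h.p. it is positive for every $\ell\ge\alpha^{-1/2}$. So a failed attempt ends within $o(1/\alpha)$ rounds, with $|x|\le B\alpha$.

For every fixed $m$, a successful attempt therefore occurs in the first half of the window with probability at least $1-2^{-m}-o(1)$. The final bound on $x$ follows from (9) and the law of large numbers. ∎

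We now follow the run for $O(1/\alpha)$ rounds. W.h.p. the number $\nu$ of noisy rounds satisfies $\alpha\nu=O(\epsilon)+o(1)$. We choose $\epsilon_0$ last, so that errors of order $\alpha\nu$ are smaller than all the margins below.

• **Phase 1: From always defect to lose-shift.** The entry $Q(DD,D)$ decays geometrically and passes $Q(DD,C)$ within $O(1/\alpha)$ rounds. The other entries move by $O(\alpha\nu)$.

Open a window with $s=DD$ and a small $\eta=\eta_1$, so that the other preferences and Assumption 3.1(2) persist with a margin. In this window, mutual defection at $DD$ raises the gap by $\alpha(Q(DD,D)-\gamma V(DD))\ge c\alpha$. Mutual cooperation raises it by $\alpha(R+\gamma V(CC)-Q(DD,C))\ge c\alpha$. By Lemma B.1, both tables reach lose-shift, and the learner's gap at $DD$ is at least a positive constant.

• **Phase 2: Playing lose-shift.** This phase lasts until the learner's gap at $CC$ turns positive. In quiet rounds, $Q(DD,D)$ is frozen and the target of $Q(DD,C)$ exceeds $R/(1-\gamma^2)\ge Q(DD,D)+c$. The gap at $DD$ therefore stays above a positive constant.

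Apart from $O(\nu+1)$ rounds, play alternates between $DD$ and $CC$. Put

$$p=Q(CC,D)-\gamma Q(DD,C),\qquad m=(1-\gamma^2)Q(CC,D)-\gamma R.$$

We have $m\ge c$, because $Q(CC,D)\ge Q(CC,C)$. Up to $O(\alpha^2)$, a quiet pair of rounds changes:

- $Q(CC,D)+\gamma Q(DD,C)$ by $-\alpha m$;
- $Q(CC,D)$ by $-\alpha p$;
- $p$ by $\alpha(m-2p)$.

By the first relation, the phase lasts $O(1/\alpha)$ rounds. The entry $Q(CC,D)$ must fall by a constant during it, so by the second relation $p$ exceeds a positive constant at some time. By the third, $p$ then stays above a positive constant until the phase ends.

• **Phase 3: From lose-shift to Pavlov.** Open a window with $s=CC$ and $\eta$ small compared with the margins obtained so far. Mutual defection at $CC$ raises its gap by $\alpha p\ge c\alpha$. Mutual cooperation raises it by at least $\alpha(R-(1-\gamma)Q(CC,C))\ge c\alpha$. By Lemma B.1, both tables are Pavlov at the end of the window.

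If $\epsilon=0$, play then reaches $CC$ within two rounds. Afterwards only $Q(CC,C)$ changes, and it increases. ∎

## Appendix C. Proof of Theorem 3.7(2)

Here $x$ and $\bar x$ are again the gaps at $DD$. Call round $t$ *regular* if $\bar x_t\le0$, $G_t\ge g/2$, and both tables prefer $D$ at $CC$, $CD$ and $DC$. Let $\rho$ be the first round that is not regular.

**Lemma C.1.** *With probability at least $1-Ane^{-c/\sqrt\tau}$, we have $\bar x_t\le0$ for all $t\le\min(\rho,n)$.*

*Proof.* Put $X_t=\max(x_t/\alpha,-B)$ for $t\le\rho$, and $X_t=-B$ afterwards. The value $-B$ satisfies every upper bound used below, so stopping at $\rho$ does not affect those bounds.

While $x>0$, no quiet round raises $x$. Each pair of consecutive quiet rounds then contains a trial, which lowers $x$ by at least $\alpha g/2$. Looking back to the last round with $x\le0$ and using (7), we get, for large $M$,

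$$X_t\le A(1+Z_t).\tag{10}$$

Cut time into *blocks*. A block starts at a time $t$ with $Z_t=0$. It runs for $W$ rounds, with $W$ specified below, and then continues until $Z=0$. Let $Y$ be the sum of $X$ over the block. By (10), the continuation contributes at most a constant in expectation. We claim that, given the past,

$$\mathbb E\,Y\le-1.\tag{11}$$

We will choose a small $a_*$, then a large $W_0$, and then $\epsilon_0$. Write $a=a_t$.

• **Case 1: $a<a_*$.** Let $h=\min(g/8,1/2)$ and $W=\lceil h/(a+\epsilon)\rceil$. Then $W$ is large when $a_*$ and $\epsilon_0$ are small. The constants in this case do not depend on $a_*$ or $\epsilon$.

If $x_t\le-\alpha B(W+1)$, then $X=-B$ for all $W$ rounds and (11) holds. Otherwise $x=o(1)$ throughout these rounds. Then each cooperation at $DD$ that meets a defection lowers $x/\alpha$ by at least $a+4h-o(1)$. All climbs together raise $x/\alpha$ by at most $aW+o(1)<3h/2$. Defecting against cooperation at $DD$ lowers $x$, because $Q(DD,D)<T$ when $a_*$ is small.

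Call the $W$ rounds *clean* if, before $\rho$, the players never explore together and nobody explores while $x>0$. In clean rounds:

- $x$ becomes nonpositive within $A$ rounds;
- after that, any trial, or any exploration by the learner at $DD$, leaves $X\le-2h$ for the rest of the $W$ rounds.

So at most $A$ clean rounds have $x>0$, and the positive parts of $X$ sum to at most $A$. It also follows that cleanliness fails with probability at most $\epsilon^2W+2\epsilon A=O(\epsilon)$. By (10) and Cauchy–Schwarz, this failure contributes at most $A\sqrt\epsilon\,W$ to $\mathbb E\,Y$.

We next show that, with probability at least $c$, the rounds are clean and the negative parts of $X$ sum to at least $cW$.

*Suppose $a\le\epsilon$*, so that $\epsilon W\ge h/2$. With probability at least $c$, the second quarter of the $W$ rounds contains a quiet round followed by an exploration of the learner alone. In clean rounds this pair includes a cooperation at $DD$. Hence $X\le-2h$ in the second half.

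*Suppose $a>\epsilon$*, so that $aW\ge h/2$. All $W$ rounds are quiet with probability at least $1-2\epsilon W\ge1/4$. If the second quarter then contains a trial, $X\le-2h$ in the second half. If it does not, all its rounds except possibly the first are climbs, so $X\le-h/20$ in the first half of that quarter.

Altogether $\mathbb E\,Y\le A-cW+A\sqrt\epsilon\,W\le-1$.

• **Case 2: $a\ge a_*$.** Take $W=W_0$, and suppose first that these rounds are quiet. A climb occurs within a bounded number of rounds. From then on, every finite subsequential limit of $x/(\alpha a)$ as $\alpha\to0$ is a $\beta$-sawtooth with $\beta-1\ge g/(2B)$. The truncation at $-B$ affects only the initial climbs, where we use the bound $-B$ directly.

By Lemma 3.5, the sum of $X$ over the $W_0$ rounds is at most $A-cW_0$ for small $\alpha$, with $A$ and $c$ independent of $W_0$. Noise occurs with probability at most $2\epsilon W_0$, and the sum is then at most $AW_0^2$ by (10). This proves (11) for large $W_0$ and small $\epsilon_0$.

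• **Concentration.** Constants may now depend on $\epsilon$. We may assume that $\tau$ is small, since otherwise the lemma holds by enlarging $A$.

Given the past, the length $\ell$ of a block has a uniform exponential tail. Choose $\kappa\in(0,1)$ so that $U=Y+\kappa\ell$ has conditional mean at most $-\frac12$. By (10), the sum of $|X+\kappa|$ over a block is at most $A_2\ell^2$ for a constant $A_2$.

Set $L=\sqrt{\kappa/(4A_2\tau)}$ and $\lambda=c_2/L$, with $c_2$ small. On $\{\ell\le L\}$ we have $\lambda|U|\le c_2A_2\ell$. Therefore, for small $\tau$,

$$\mathbb E\big[e^{\lambda U}\mathbf 1_{\ell\le L}\big]\le1+\lambda\,\mathbb E\big[U\mathbf 1_{\ell\le L}\big]+\lambda^2\,\mathbb E\big[U^2e^{c_2A_2\ell}\big]\le1-\frac\lambda4+A\lambda^2\le1 .$$

Products of these variables over successive blocks are nonnegative supermartingales. Apply the maximal inequality from each of the first $n+1$ blocks. Outside an event of probability

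$$An\big(e^{-cL}+e^{-\lambda\kappa/(2\tau)}\big)\le Ane^{-c/\sqrt\tau},$$

all these blocks have length at most $L$, and every string of consecutive ones has $\sum U\le\kappa/(2\tau)$.

The two incomplete blocks at the ends of an interval add at most $2A_2L^2=\kappa/(2\tau)$. So $\sum_I(X+\kappa)\le\kappa/\tau$ for every interval $I\subset[0,n]$. Since $x_0/\alpha\le-\kappa$, implication (2) gives $\bar x_t\le0$ for $t\le\min(\rho,n)$. ∎

**Lemma C.2.** *With probability at least $1-Ane^{-c/\alpha}$, there is a time $\zeta\le\infty$ such that the following holds up to round $n$, for as long as $\bar x\le0$. Rounds before $\zeta$ are regular. From $\zeta$ on, the learner prefers $D$ at $DD$, $CD$ and $DC$.*

*Proof.* Choose a large $A_0$, then a small $\eta$, and then $\epsilon_0$. Put $n_0=A_0/\alpha+12/(\alpha\epsilon)$. By Chernoff bounds, the following events all hold with the stated probability.

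- **(a)** At most $\eta/\alpha$ of the first $A_0/\alpha$ rounds are noisy.
- **(b)** Up to round $n$, the copy explores in at most $\eta/\alpha$ of any $\lceil1/\alpha\rceil$ or fewer consecutive updates of any one entry.
- **(c)** The players explore together at most $\eta/\alpha$ times before $n_0$.
- **(d)** Between $A_0/\alpha$ and $n_0$ there are more than $1/\alpha$ disjoint triples of rounds of the form: quiet, only the learner explores, quiet.

For (b), note that the choice of the updated entry does not depend on the copy's coin in that round. The copy's coins at successive updates of an entry are thus independent.

By (a) and Lemma 3.4, the first $A_0/\alpha$ rounds are regular, with $G_t\ge g$. Each pair of quiet rounds among them lowers $Q(DD,C)+Q(DD,D)$ by at least $\alpha(1-\gamma)V(DD)$. For large $A_0$, there is therefore a time $t_1\le A_0/\alpha$ at which $V(DD)\le g/6$. At that time $S+\gamma V(CD)\le-5g/6$.

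We claim that, from $t_1$ on,

$$V(DD)\le g/3,\qquad S+\gamma V(CD)\le-g/2,\qquad Q(CD,C)<0,\quad Q(DC,C)<0.\tag{12}$$

Suppose an entry starts at $q$, and its target is at most $y$ whenever the copy does not explore. By (b), after $k$ updates it is at most

$$y+(1-\alpha)^k(q-y)^++A\eta.\tag{13}$$

While (12) holds, the copy prefers $D$ at $DD$, $CD$ and $DC$. In these rows we may thus take $y=\gamma g/3$ for action $D$ and $y=-g/2$ for action $C$. Since $S\le-2g$, bound (13) gives back (12) for small $\eta$. The claim follows by induction. It implies $G_t\ge g/2$.

Let $\zeta$ be the time by which $Q(DD,C)$ has been updated $\lceil1/\alpha\rceil$ times since $t_1$. From then on, (13) gives

$$Q(DD,C)\le-\frac g2+\frac{2g}{3e}+A\eta<0\le Q(DD,D).$$

Together with (12), this proves the second assertion.

It remains to check that row $CC$ prefers $D$ until $\zeta$. While it does, every triple in (d) updates $Q(DD,C)$. Indeed, the first round of the triple is a trial or leads to $DD$. The second round is then a cooperation, unless $x>0$. In that case $x$ stays positive and the third round is a trial. So $\zeta\le n_0$, unless row $CC$ changes its preference first.

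Before either event, entering $CC$ requires a joint exploration, or an exploration by the copy at an update of $Q(DD,C)$. By (b) and (c), this happens at most $(A_0+4)\eta/\alpha$ times. For small $\eta$, that is too few visits to change the preference of row $CC$. ∎

Suppose both lemmas' events hold, and consider a first round $t\le n$ with $\bar x_t>0$. If $t\le\zeta$, then $t=\rho$, which Lemma C.1 excludes. If $t>\zeta$, then (13) gives $x_t<0$, so $\bar x_t\le0$. Hence no such round exists. By Lemma C.2, the learner prefers $D$ at $CD$ and $DC$ throughout, and so does the copy. This proves Theorem 3.7(2). ∎
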